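\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\pbis}{\precapprox}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\col}{\mathit{col}}
\newcommand{\aft}{\mathit{after}}
\newcommand{\expf}{2^{|f|^{O(1)}}}
\title{Maximally Permissive Controlled System Synthesis for the Full Modal $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Van Hulst, Reniers and Fokkink synthesize controlled systems for non-deterministic plants and a modal logic in which disjunction and reachability are restricted. We solve their synthesis problem for the full modal $\mu$-calculus. Given a finite plant $k$ and a requirement $f$, our procedure decides whether some finite controlled system satisfies $f$ and simulates all others that do, and constructs one if so. It runs in time $|k|^{O(1)}\expf$, and the number of states of its output is linear in that of the plant. The problem is EXPTIME-complete, already for the original logic and a fixed plant. If solutions are compared by partial bisimulation instead of simulation, we show that a greatest solution may need non-elementary size. We solve that variant for all requirements on plants without uncontrollable cycles, and for a fragment with least and greatest fixpoints on all plants.
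\end{abstract}

\section{Introduction}
This paper gives a complete synthesis procedure for non-deterministic plants and requirements in the modal $\mu$-calculus. A \emph{plant} is a finite model of everything a system can do. A \emph{solution} is a finite model which stays within the behavior of the plant, disables none of its uncontrollable steps, and satisfies the requirement. The aim is a \emph{greatest} solution, one which simulates every other solution. This is the form that maximal permissiveness \cite{rw} takes in the setting of van Hulst, Reniers and Fokkink \cite{hrf}.

Their result covers Hennessy--Milner logic with invariance, reachability and a deadlock test. One side of each disjunction, and the target of each reachability formula, must be a property of a single state. They prove that their construction terminates, and that its outcome is a greatest solution if it passes a final test. When the test fails, no conclusion follows.

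We make two contributions. The main one is to remove the restrictions on the logic and to decide every instance (Theorems \ref{thm:term}--\ref{thm:max}). Requirements may use arbitrary disjunctions and arbitrarily nested fixpoints. They can therefore say that every request is eventually answered, or that all runs are strongly fair. The running time is polynomial in the plant, with a degree independent of the requirement. Within the same bound we list, up to simulation equivalence, all solutions that cannot be strictly improved (Theorem \ref{thm:all}). The exponential dependence on the requirement is unavoidable (Theorem \ref{thm:lower}).

The second contribution concerns the finer comparison of solutions by partial bisimulation. Here no elementary size bound is possible (Theorem \ref{thm:tower}). We nevertheless give a complete procedure for plants without uncontrollable cycles, and for a fixpoint fragment on arbitrary plants (Theorem \ref{thm:pb}).

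A small example shows what has to be decided. A link sends a message over one of two channels. Both allow retries, and the second can also abort:
\[
x_0\step{\mathit{send}}x_1,\quad x_0\step{\mathit{send}}x_2,\quad
x_1\step{\mathit{retry}}x_1,\quad x_2\step{\mathit{retry}}x_2,\quad
x_2\step{\mathit{abort}}x_3 .
\]
All events are controllable. We require that after sending, either aborting is possible or the retries come to an end:
$[\mathit{send}](\dia{\mathit{abort}}\true\vee\mu Z.[\mathit{retry}]Z)$.
The loop at $x_1$ must be cut off after some number of retries, and no number is the largest. Still, a greatest solution exists: deleting $x_1$ loses nothing, because $x_2$ simulates it.

Now add a step $x_1\step{\mathit{log}}x_3$. Each path $\mathit{send}\cdot\mathit{retry}^n\cdot\mathit{log}$ is a solution. A finite solution simulating all of them has a $\mathit{send}$-successor which can retry forever and can also reach $\mathit{log}$. That state must be simulated by $x_1$, so it cannot abort, and the requirement fails. Hence no greatest solution exists. Existence thus depends on how liveness interacts with simulation between different branches.

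Section \ref{sec:related} reviews earlier work and Section \ref{sec:def} states the problem. The procedure is defined in Section \ref{sec:syn} and proved correct in Section \ref{sec:cor}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:pb} treats partial bisimulation.

\section{Related Work}\label{sec:related}
The closest work is \cite{hrf}, from which we take the model and the problem. Controllability is expressed there by partial bisimulation, following \cite{paco}. The journal version \cite{hrfj} treats a similarly restricted logic and also uses partial bisimulation to compare solutions. The construction of \cite{hrf} can fail on solvable instances. Suppose the plant has two steps labeled by an uncontrollable event $u$, and exactly one of them leads to a state with property $p$. The plant itself is a greatest solution for $\dia{u}p$. The construction, however, also assigns $p$ to a copy of the other successor, and cannot remove the step to that copy.

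Other work can be compared by its logic, its treatment of non-determinism, and its notion of permissiveness. Arnold, Vincent and Walukiewicz \cite{avw} synthesize controllers for the $\mu$-calculus, and Basu and Kumar \cite{bk} do so for non-deterministic plants. These results concern the existence of some controller, rather than a greatest one. Riedweg and Pinchinat \cite{rp,pr} compute maximally permissive controllers for the $\mu$-calculus whenever they exist. Their controllers are deterministic and are encoded as labelings of one execution tree, so that two controllers can be compared node by node in a quantified logic. Here a solution may split one step of the plant into many, and a simulation may match one branch of the plant with another.

Takai \cite{takai} and Wang et al.\ \cite{wang} construct simulation-greatest supervisors for non-deterministic plants. Their supervisors synchronize on events, and their specifications are automata without acceptance conditions. Greatest models are also known for universal logics \cite{gl,sgh}, where liveness is either absent or handled by fairness constraints in the model. That liveness can rule out a most permissive strategy is well known; see \cite{bjw}.

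We use several existing tools. Disjunctive automata, and the extraction of a model from a positional strategy, are due to Janin and Walukiewicz \cite{jw}. Our obligation graphs are disjunctive modal transition systems \cite{lx} with a parity condition. Discarding a successor that is simulated by a sibling is the ``little brother'' reduction of \cite{bg}, and Theorem \ref{thm:all} uses the fair simulation game of \cite{hkr}. The new step is to characterize the existence of a greatest solution by a second parity game, played on the winning region of the first (Lemmas \ref{lem:approx} and \ref{lem:dom}).

\section{Definitions}\label{sec:def}
Let $\mathcal{P}$ be a finite set of state properties. Let $\E$ be a finite set of events, partitioned into controllable events $\mathcal{C}$ and uncontrollable events $\U$.

\begin{definition}
A \emph{system}, or Kripke-LTS, is a tuple $k=(X,L,\longrightarrow,x_0)$ with a finite set of states $X$, a labeling $L:X\to2^{\mathcal{P}}$, a set of steps ${\longrightarrow}\subseteq X\times\E\times X$, and an initial state $x_0$. We write $k[x]$ for the same system with initial state $x$, and put $|k|=|X|+|{\longrightarrow}|+|\E|+|\mathcal{P}|$.
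\end{definition}

We use the symbols $L$ and $\longrightarrow$ for every system.

\begin{definition}
Let $B\subseteq\E$. A relation $R$ between the states of systems $s$ and $t$ is a \emph{$B$-simulation} if for every $(y,z)\in R$:
\begin{enumerate}
\item $L(y)=L(z)$;
\item each step $y\step{e}y'$ is matched by a step $z\step{e}z'$ with $(y',z')\in R$;
\item each step $z\step{e}z'$ with $e\in B$ is matched by a step $y\step{e}y'$ with $(y',z')\in R$.
\end{enumerate}
We write $s\preceq_B t$ if some $B$-simulation relates the initial states.
\end{definition}

The choices $B=\emptyset$, $\U$, $\E$ give simulation ($\preceq$), partial bisimulation ($\pbis$) and bisimilarity. We write $s\simeq t$ if $s\preceq t$ and $t\preceq s$. As usual, $\preceq_B^0$ relates all systems, and $\preceq_B^{n+1}$ is defined by the three clauses with $\preceq_B^n$ required of the successors. These preorders decrease with $n$. Since systems are finite,
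\begin{equation}\label{eq:fin}
s\preceq_B t\quad\text{if and only if}\quad s\preceq_B^n t\text{ for all }n.
\end{equation}

\begin{definition}
A \emph{requirement} is a closed formula of the grammar
\[
f::=\true\mid\false\mid p\mid\neg p\mid Z\mid f\wedge f\mid f\vee f\mid[A]f\mid\dia{A}f\mid\mu Z.f\mid\nu Z.f,
\]
where $p\in\mathcal{P}$ and $A\subseteq\E$. Its length $|f|$ counts each set $A$ as one symbol.
\end{definition}

The semantics is standard \cite{kozen}, with $[A]$ and $\dia{A}$ ranging over the steps whose event lies in $A$. We omit the braces around a single event. The letter $b$ denotes a Boolean combination of state properties. The logic of \cite{hrf} is
\[
\F::=b\mid\F\wedge\F\mid b\vee\F\mid[e]\F\mid\dia{e}\F\mid\square\,\F\mid\Diamond\,b\mid\mathit{dlf}.
\]
It is a fragment of ours, through $\square f=\nu Z.(f\wedge[\E]Z)$, $\Diamond b=\mu Z.(b\vee\dia{\E}Z)$ and $\mathit{dlf}=\dia{\E}\true$.

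We rely on two published results. A \emph{parity game} is played by Eve and Adam on a finite graph whose positions carry natural numbers, called priorities. A player who cannot move loses. An infinite path is \emph{accepting}, and won by Eve, if the largest priority occurring infinitely often is even. Positions for which we specify no priority have priority $0$.

\begin{proposition}[\cite{ej,calude}]\label{prop:game}
In a parity game, Eve has one positional strategy that wins from all her winning positions. For $N$ positions and $d$ priorities, these positions and such a strategy can be computed in time $N^{O(1)}2^{O(d\log d)}$.
\end{proposition}

Fix a requirement $f$. For $a\in\E\cup\{\bot\}$ and $\lambda\subseteq\mathcal{P}$, the \emph{color} $\col(a,\lambda)$ records which event sets occurring in $f$ contain $a$, and which properties occurring in $f$ belong to $\lambda$.

\begin{definition}
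A \emph{disjunctive automaton} has a finite set of states $Q$, an initial state $q_0$, priorities $\Omega:Q\to\mathbb{N}$, and a family $\Delta(q,\kappa)\subseteq2^Q$ for each state $q$ and color $\kappa$. Its acceptance game on a system has positions $(a,y,q)$, of priority $\Omega(q)$. At such a position Eve chooses $\Gamma\in\Delta(q,\col(a,L(y)))$ and a set
\[
M\subseteq\{(e,y',q')\mid y\step{e}y',\ q'\in\Gamma\}
\]
in which every step of $y$ and every member of $\Gamma$ occurs. Adam chooses the next position from $M$. A system with initial state $y_0$ is accepted if Eve wins from $(\bot,y_0,q_0)$.
\end{definition}

\begin{proposition}[\cite{jw,kmv}]\label{prop:aut}
From $f$ one can construct, in time $\expf$, a disjunctive automaton with $|f|^{O(1)}$ priorities that accepts exactly the systems satisfying $f$.
\end{proposition}

A single-exponential construction which also covers unguarded formulas is given in \cite[Sect.~5]{kmv}. It is stated for unlabeled steps. To apply it, view a system as a Kripke structure on the pairs $(a,y)$, with an edge from $(a,y)$ to $(e,y')$ whenever $y\step{e}y'$. Let a new property $p_A$ hold at $(a,y)$ if $a\in A$. Then read $\dia{A}g$ as ``some successor satisfies $p_A\wedge g$'', and $[A]g$ dually. The transition $\top$ allowed in \cite{kmv} is replaced by $\{\emptyset,\{q_\top\}\}$, where $q_\top$ is a new state of priority $0$ with this same transition.

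\begin{definition}\label{def:problem}
A \emph{solution} for a plant $k$ and a requirement $f$ is a system $s$ with $s\pbis k$ and $s\vDash f$. A solution $s$ is
\begin{enumerate}
\item \emph{maximal} if every solution $t$ with $s\preceq t$ satisfies $t\preceq s$;
\item \emph{greatest} if $t\preceq s$ for every solution $t$;
\item \emph{strongly greatest} if $t\preceq s$ for every system $t$ with $t\preceq k$ and $t\vDash f$.
\end{enumerate}
\end{definition}

The problem posed in \cite{hrf} is to find a strongly greatest solution or to report that none exists. Such a solution must even simulate systems that disable uncontrollable steps. Greatest solutions are closer to the usual practice of supervisory control, so we treat both.

\section{Synthesis}\label{sec:syn}
Synthesis has three stages. We first combine the plant with the automaton for $f$. A parity game then removes the parts of this product that no solution can use. What remains bounds all solutions from above, but may itself violate $f$. A second parity game decides whether a solution reaches this bound.

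\begin{definition}
An \emph{obligation graph} is a finite graph with edges labeled by events. Each node has a label in $2^{\mathcal{P}}$, a priority, and a family of \emph{obligations}. An obligation is a possibly empty set of edges leaving that node. In the associated parity game, Adam chooses an obligation of the current node, Eve chooses an edge in it, and play continues at the target. A \emph{strategy graph} consists of Eve's winning nodes and the edges chosen at them by a strategy as in Proposition \ref{prop:game}.
\end{definition}

A strategy graph contains an edge from every obligation of each of its nodes, and all its infinite paths are accepting. For any graph $K$ with such labels, $K[v]$ denotes the system with initial state $v$.

Fix the plant $k=(X,L,\longrightarrow,x_0)$ and the automaton for $f$.

\begin{definition}
The \emph{product} $G$ has the nodes $(x,q,\Gamma)$ with $x\in X$ and $\Gamma\in\Delta(q,\kappa)$ for some color $\kappa$. Such a node has label $L(x)$ and priority $\Omega(q)$. There is an edge $(x,q,\Gamma)\step{e}(x',q',\Gamma')$ if
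\[
x\step{e}x',\qquad q'\in\Gamma,\qquad\Gamma'\in\Delta(q',\col(e,L(x'))).
\]
The obligations of $(x,q,\Gamma)$ are:
\begin{enumerate}
\item for each $q'\in\Gamma$, the set of its edges to nodes with second component $q'$;
\item for each $x\step{u}x'$ with $u\in\U$, the set of its $u$-edges to nodes with first component $x'$.
\end{enumerate}
The \emph{initial} nodes are the $(x_0,q_0,\Gamma)$ with $\Gamma\in\Delta(q_0,\col(\bot,L(x_0)))$.
\end{definition}

Call a node \emph{live} if Eve wins from it in $G$. Let $I$ be the set of live initial nodes, and let $W$ be a strategy graph of $G$. The \emph{envelope} $H$ consists of the live nodes and all edges of $G$ between them. Its infinite paths need not be accepting. For live nodes we abbreviate $H[v]\preceq H[w]$ to $v\preceq w$, and likewise for $\simeq$.

\begin{definition}
An edge $v\step{e}v'$ of $H$ is \emph{dominant} if every edge $v\step{e}v''$ of $H$ with $v'\preceq v''$ satisfies $v''\preceq v'$. The obligation graph $D$ has the nodes, edges, labels and priorities of $H$. Its obligations at $v$ are the sets
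\[
\{\,v\step{e}v''\text{ in }H\mid v''\simeq v'\,\},
\]
one for each dominant edge $v\step{e}v'$. We fix a strategy graph $T$ of $D$.
\end{definition}

The obligations of $G$ do not appear in $D$. They are restored afterwards, by separate steps into $W$.

\begin{definition}
A \emph{placement} of a system $r$ at a node $v$ is a map $h$ from the states of $r$ to the nodes of $G$ which sends the initial state to $v$, preserves labels, and sends $e$-steps to $e$-edges. A state $y$ \emph{meets} an obligation of $h(y)$ if $h$ sends some step of $y$ into it. Suppose $h$ sends all infinite paths to accepting paths. Then $(r,h)$ is
\begin{enumerate}
\item a \emph{sketch} of $v$ if all nodes $h(y)$ are live;
\item a \emph{realization} of $v$ if every state $y$ meets all obligations of $h(y)$.
\end{enumerate}
The \emph{completion} of a sketch adds a disjoint copy of $W$, placed by the identity. For each state $y$ of $r$ and each obligation that $y$ does not meet, it takes an edge $h(y)\step{e}w$ of $W$ in that obligation and adds an $e$-step from $y$ to the copy of $w$.
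\end{definition}

For a node $v$ of $T$, the system $T[v]$ with the identity map is a sketch. We denote its completion by $S_v$.

\begin{definition}\label{def:proc}
The \emph{synthesis procedure} computes $G$, $W$, $H$, $D$ and $T$. If some $v\in I$ is a node of $T$ and satisfies $w\preceq v$ for all $w\in I$, it returns $S_v$. Otherwise it reports failure.

The \emph{strong} procedure also computes the envelope $H^\emptyset$ and the set $I^\emptyset$ obtained when all events are declared controllable. It returns $S_v$ if in addition $H^\emptyset[w]\preceq S_v$ for all $w\in I^\emptyset$, and otherwise reports failure.
\end{definition}

\section{Correctness}\label{sec:cor}
We prove termination first, then validity and controllability, and finally maximality together with its converse.

\begin{theorem}\label{thm:term}
Both procedures terminate in time $|k|^{O(1)}\expf$. Each $S_v$ has at most $|X|\cdot\expf$ states.
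\end{theorem}
\begin{proof}
Let $m=\expf$ bound both $|Q|$ and the number of pairs $(q,\Gamma)$ occurring in $\Delta$. Then $G$ has at most $|X|m$ nodes and $|k|m^2$ edges, and each node has at most $m+|k|$ obligations. The graph $D$ has at most one obligation per edge. So all games have size polynomial in $|k|m$ and have $|f|^{O(1)}$ priorities. Proposition \ref{prop:game} solves them within the stated time. Simulation is computed in polynomial time by iterating $\preceq^n$ until it is stable. The states of $S_v$ are those of $T$ and a copy of those of $W$, at most $2|X|m$ in total. \qed
\end{proof}

\begin{lemma}\label{lem:sketch}
Every realization $(r,h)$ is a sketch, and $r[y]\preceq H[h(y)]$ for each of its states $y$. The completion of a sketch of $v$ is a realization of $v$ that simulates the sketch.
\end{lemma}
\begin{proof}
Eve wins from $h(y)$ by keeping track of a state of $r$, starting with $y$. She answers each obligation with the image of a step that meets it. She is never stuck, and an infinite play is the image of a path of $r$, hence accepting. So $h$ maps into $H$, and its graph is a simulation.

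In a completion all obligations are met by construction. An infinite path either stays in the sketch or eventually stays in the copy of $W$, and its image is accepting in both cases. The inclusion of the sketch is a simulation. \qed
\end{proof}

\begin{lemma}\label{lem:real}
Every realization of an initial node is a solution. Every solution is bisimilar to a realization of a node in $I$.
\end{lemma}
\begin{proof}
Let $(r,h)$ realize an initial node. Relate each state $y$ to the first component of $h(y)$. This is a $\U$-simulation, its third clause being given by the obligations of the second kind. So $r\pbis k$.

In the acceptance game on $r$, Eve maintains at position $(a,y,q)$ that $h(y)=(x,q,\Gamma)$ for some $x$ and some $\Gamma\in\Delta(q,\col(a,L(y)))$. This holds initially. She plays $\Gamma$ together with all triples $(e,y',q')$ such that $y\step{e}y'$ and $q'$ is the second component of $h(y')$. Every member of $\Gamma$ occurs, by the obligations of the first kind. By the definition of the edges of $G$, the move is legal and preserves the invariant. An infinite play has the priorities of the image of a path of $r$. Hence Eve wins, and $r\vDash f$.

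Conversely, let $s$ be a solution with initial state $y_0$. Fix a positional winning strategy in its acceptance game, with choices $\Gamma(a,y,q)$ and $M(a,y,q)$. The states of $r$ are the tuples $(a,y,q,x)$ such that Eve wins from $(a,y,q)$ and $s[y]\pbis k[x]$. Such a state has label $L(y)=L(x)$, and the initial state is $(\bot,y_0,q_0,x_0)$. Between two states put a step
\[
(a,y,q,x)\step{e}(e,y',q',x')\quad\text{if }(e,y',q')\in M(a,y,q)\text{ and }x\step{e}x'.
\]
Then $h(a,y,q,x)=(x,q,\Gamma(a,y,q))$ is a placement at an initial node. Paths of $r$ follow the winning strategy, so infinite paths have accepting images.

Consider a state $(a,y,q,x)$. Every triple $(e,y',q')\in M(a,y,q)$ gives a step of $r$, because it is winning and some $x\step{e}x'$ has $s[y']\pbis k[x']$. Since every member of $\Gamma(a,y,q)$ occurs in a triple, the obligations of the first kind are met. Since every step of $y$ occurs in a triple, the projection onto $y$ is a bisimulation. Finally, let $x\step{u}x'$ with $u\in\U$. Some step $y\step{u}y'$ has $s[y']\pbis k[x']$, and this step occurs in a triple. So the obligations of the second kind are met too. Thus $(r,h)$ realizes an initial node, which is live by Lemma \ref{lem:sketch}. \qed
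\end{proof}

\begin{theorem}\label{thm:val}
A solution exists if and only if $I\neq\emptyset$, and $W[v]$ is a solution for every $v\in I$. If $v\in I$ is a node of $T$, then $S_v\vDash f$ and $S_v\pbis k$.
\end{theorem}
\begin{proof}
The system $W[v]$ is a realization of $v$, and so is $S_v$ by Lemma \ref{lem:sketch}. All claims now follow from Lemma \ref{lem:real}. \qed
\end{proof}

The next lemma shows that $H[v]$ is a least upper bound of the realizations of $v$, although $H$ ignores the parity condition.

\begin{lemma}\label{lem:approx}
Let $v$ be a live node.
\begin{enumerate}
\item Suppose $r$ has a placement at $v$ that uses only live nodes and in which all obligations are met. Then for every $n$ there is a realization $r_n$ of $v$ with $r\preceq_{\E}^n r_n$.
\item A system $t$ simulates all realizations of $v$ if and only if $H[v]\preceq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
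Unfold $r$ into a tree and cut it off at depth $n$. This tree has no infinite paths, so it is a sketch. Let $r_n$ be its completion. States at depth less than $n$ already meet their obligations and receive no new steps. Hence $r\preceq_{\E}^n r_n$.

If $H[v]\preceq t$, then $t$ simulates all realizations of $v$ by Lemma \ref{lem:sketch}. For the converse, the first part applies to $r=H[v]$, because $H$ contains $W$. We obtain $H[v]\preceq^n r_n\preceq t$ for all $n$, and (\ref{eq:fin}) gives $H[v]\preceq t$. \qed
\end{proof}

It remains to decide whether this bound is reached. A realization that reaches it is forced to match each dominant edge by an equivalent one, and this is what the game on $D$ tests.

\begin{lemma}\label{lem:dom}
A live node $v$ has a realization that simulates $H[v]$ if and only if $v$ is a node of $T$. In that case $S_v\simeq H[v]$.
\end{lemma}
\begin{proof}
Let $(r,h)$ be such a realization. Call a state $y$ \emph{full} if $H[h(y)]\preceq r[y]$. The initial state is full. In the game on $D$, Eve keeps track of a full state $y$ for which $h(y)$ is the current node. Suppose Adam chooses the obligation of a dominant edge $h(y)\step{e}v'$. By fullness and Lemma \ref{lem:sketch}, there is a step $y\step{e}y'$ with
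\[
H[v']\preceq r[y']\preceq H[h(y')].
\]
Since $h(y)\step{e}h(y')$ is an edge of $H$, dominance gives $h(y')\preceq v'$. The three displayed systems are therefore simulation equivalent. So the edge $h(y)\step{e}h(y')$ lies in Adam's obligation, and $y'$ is full. Eve plays this edge. An infinite play is the image of a path of $r$ and is accepting. Hence $v$ is a node of $T$.

Conversely, consider the pairs $(w,z)$ of live nodes such that $z$ is a node of $T$ and $w\preceq z$. We claim that they form a simulation from $H$ to $T$. Related nodes have equal labels. Let $w\step{e}w'$ in $H$. Some edge $z\step{e}z'$ of $H$ has $w'\preceq z'$, and since $H$ is finite we may take it to be dominant. Then $T$ contains an edge $z\step{e}z''$ with $z''\simeq z'$, and $(w',z'')$ is again such a pair. This proves the claim. For a node $v$ of $T$, Lemma \ref{lem:sketch} now shows that $S_v$ is a realization with $H[v]\preceq T[v]\preceq S_v\preceq H[v]$. \qed
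\end{proof}

\begin{theorem}\label{thm:max}
For every finite plant and every $\mu$-calculus requirement, the synthesis procedure returns a greatest solution if one exists, and reports failure otherwise. The strong procedure does the same for strongly greatest solutions.
\end{theorem}
\begin{proof}
Suppose the procedure returns $S_v$, which is a solution by Theorem \ref{thm:val}. Any solution $t$ is bisimilar to a realization of some $w\in I$. Lemmas \ref{lem:sketch} and \ref{lem:dom} give $t\preceq H[w]\preceq H[v]\preceq S_v$.

Suppose a greatest solution exists. By Lemma \ref{lem:real} we may take it to be a realization $r$ of some $v\in I$. For every $w\in I$, the realizations of $w$ are solutions and are thus simulated by $r$. Lemmas \ref{lem:approx} and \ref{lem:sketch} give $H[w]\preceq r\preceq H[v]$. So $w\preceq v$ for all $w\in I$. Taking $w=v$, Lemma \ref{lem:dom} shows that $v$ is a node of $T$. Hence the procedure succeeds.

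A strongly greatest solution is greatest, and all greatest solutions are simulation equivalent. So one exists exactly if the procedure returns some $S_v$ and this $S_v$ is strongly greatest. The systems $t\preceq k$ with $t\vDash f$ are the solutions of the instance in which all events are controllable. By Lemmas \ref{lem:real} and \ref{lem:approx} for that instance, $S_v$ simulates all of them exactly if $H^\emptyset[w]\preceq S_v$ for all $w\in I^\emptyset$. \qed
\end{proof}

With unrestricted disjunction there may be several incomparable maximal solutions. Their number has a bound that is independent of the plant.

\begin{theorem}\label{thm:all}
Up to $\simeq$ there are at most $\expf$ maximal solutions. A representative of each can be computed within the bounds of Theorem \ref{thm:term}.
\end{theorem}
\begin{proof}
Any two realizations of a node are simulated by a third: take their disjoint union and add a new initial state with the steps of both initial states. A maximal solution is bisimilar to a realization of some $v\in I$, so by maximality it simulates all realizations of $v$. By Lemmas \ref{lem:sketch}, \ref{lem:approx} and \ref{lem:dom}, $v$ is a node of $T$ and the solution is equivalent to $S_v$. As $|I|\leq\expf$, it remains to test which $S_v$ are maximal.

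We claim that $S_v$ is not maximal exactly if some $w\in I$ with $w\not\preceq v$ has a realization that simulates $H[v]$. A solution strictly above $S_v$ provides such a $w$, by Lemmas \ref{lem:real} and \ref{lem:sketch}. Conversely, by Lemma \ref{lem:approx} such a $w$ also has a realization that $H[v]$ does not simulate. A realization simulating both is a solution strictly above $S_v$.

To test whether $w$ has a realization that simulates $H[v]$, form an obligation graph on the pairs $(v',w')$ of equally labeled live nodes. A pair has the label and priority of $w'$, and has an $e$-edge to a pair $(v'',w'')$ if $v'\step{e}v''$ and $w'\step{e}w''$ in $H$. Each edge $v'\step{e}v''$ of $H$ gives one obligation, consisting of the $e$-edges to pairs with first component $v''$. Given a realization of $w$ that simulates $H[v]$, Eve wins from $(v,w)$ by following the simulation. If Eve wins from $(v,w)$, then the strategy graph, placed by its second component, is a sketch of $w$ that simulates $H[v]$. Its completion is the required realization. This game has size polynomial in that of $H$. \qed
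\end{proof}

\section{Lower Bounds}\label{sec:lower}
The logic $\F$ of \cite{hrf} already requires exponential time and exponentially large outputs. The first proof adapts the encoding of alternating machines by Fischer and Ladner \cite{fl} to the restricted disjunction of $\F$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item The existence of a greatest, or of a strongly greatest, solution is EXPTIME-complete. Hardness holds for a fixed plant and requirements in $\F$.
\item For all $m,n\geq1$ there are a plant with $3m$ states and a requirement in $\F$ of length $O(n)$ for which greatest solutions exist and all have at least $m2^n$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
Both constructions use a single event $a$, which is controllable. Greatest and strongly greatest solutions therefore coincide.

(1) Membership follows from Theorems \ref{thm:term} and \ref{thm:max}. By \cite{cks}, some EXPTIME-complete language is decided by an alternating linear-space machine that halts on all branches. We may assume that every configuration has two moves, numbered $0$ and $1$. Halting configurations count as existential, with moves that change nothing.

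For a given input, write each configuration as a word of length $N\geq2$, consisting of the tape cells followed by $\#$. The scanned cell also carries the control state and a bit naming the move to be taken. A computation is then a word $\#C_0C_1\cdots$ over a fixed alphabet $\Sigma$, with positions numbered from $0$. The letters $\alpha,\beta,\gamma$ at positions $i,i+1,i+2$ determine the letter at position $i+1+N$, except for its bit if it has one. Let $\Theta_{\alpha\beta\gamma}$ be the set of these one or two letters, chosen arbitrarily for triples that cannot occur. Likewise, let $\Theta_i$ be the set of possible letters at position $i$, for $1\leq i\leq N$.

The plant $k$ has state set $\Sigma$, initial state $\#$, and all possible $a$-steps. Each state is labeled by its own letter. Let $g(\Theta)$ be $[a]\bigvee\Theta$, in conjunction with $\bigwedge_{\delta\in\Theta}\dia{a}\delta$ if the letters of $\Theta$ carry a universal control state. Let $\mathit{rej}$ be the disjunction of the letters carrying the rejecting state. Define $f_0\in\F$ as
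\begin{align*}
&\#\wedge\bigwedge_{i=1}^{N}[a]^{i-1}g(\Theta_i)\wedge\square(\mathit{dlf}\wedge\neg\mathit{rej})\\
&\quad\wedge\square\bigwedge_{\alpha,\beta,\gamma}\Bigl(\neg\alpha\vee[a]\bigl(\neg\beta\vee[a](\neg\gamma\vee[a]^{N-2}g(\Theta_{\alpha\beta\gamma}))\bigr)\Bigr).
\end{align*}
The requirement is $\dia{a}f_0$, which has polynomial length.

Suppose the input is accepted. For each accepting existential configuration fix a move to an accepting configuration. The computations that respect these choices form a tree satisfying $f_0$. It has finitely many distinct subtrees, so it is bisimilar to a finite system $t\preceq k$. Take copies of $k$ and $t$, and a new initial state labeled $\#$ with steps to all states of $k$ and to the initial state of $t$. This system satisfies $\dia{a}f_0$ and is simulation equivalent to $k$. It is therefore a greatest solution.

Suppose the input is not accepted, and let $t\preceq k$ satisfy $f_0$. Every path of $t$ from the initial state can be extended, and spells a prefix of a computation. At universal configurations both bits are available. We can thus follow a path through non-accepting configurations until the machine rejects, contradicting $\square\neg\mathit{rej}$. So no such $t$ exists, and $\dia{a}f_0$ has no solution.

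(2) The plant has states $(j,\lambda)$ with $j\in\mathbb{Z}_m$ and $\lambda\in\{\emptyset,\{p\},\{p'\}\}$. They are labeled $\lambda\cup\{o_j\}$, for distinct further properties $o_j$. There is a step from each $(j,\lambda)$ to each $(j+1,\lambda')$, and $(0,\emptyset)$ is initial. The requirement is $\square(\neg p\vee[a]^n\neg p')$. A greatest solution is obtained by remembering the last $n$ labels and omitting exactly the steps that would violate the requirement.

For $0\leq j<m$ and $J\subseteq\{1,\ldots,n\}$, consider the following path of length $j+2n$ in the plant. For $1\leq i\leq n$, it has $p$ at position $j+i$ if $i\in J$, and $p'$ at position $j+n+i$ if $i\notin J$. Neither property occurs elsewhere. This path, viewed as a system, is a solution. So any greatest solution has a path with the same labels. Let $y_{j,J}$ be its state at position $j+n$. The label of this state determines $j$. If $y_{j,J}=y_{j,J'}$ and $i\in J\setminus J'$, then joining the two paths at this state gives $p$ at position $j+i$ and $p'$ at position $j+n+i$, which is forbidden. So the $m2^n$ states $y_{j,J}$ are distinct. \qed
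\end{proof}

\section{Maximality under Partial Bisimulation}\label{sec:pb}
Call a solution $s$ \emph{$\pbis$-greatest} if $t\pbis s$ for every solution $t$. Such a solution is also greatest, so Theorem \ref{thm:max} yields a small solution that is simulation equivalent to it. The $\pbis$-greatest solutions themselves may be far larger. Put $\tau(0)=2$ and $\tau(i+1)=2^{\tau(i)}-1$.

\begin{theorem}\label{thm:tower}
There are a fixed requirement and, for each $\ell\geq0$, a deterministic acyclic plant with $\ell+3$ states, for which $\pbis$-greatest solutions exist and all have at least $\tau(\ell)$ states.
\end{theorem}
\begin{proof}
The plant $k$ consists of a path $x_0\step{c}y_\ell\step{u}\cdots\step{u}y_0$ and two steps $y_0\step{a}z$ and $y_0\step{a'}z$. All labels are empty and only $u$ is uncontrollable. The requirement is $f=\square([a]\false\vee[a']\false)$.

Let $Y_0$ consist of the system with a single $a$-step and the system with a single $a'$-step, each leading to a deadlock. For each non-empty subset of $Y_i$, let $Y_{i+1}$ contain the system with $u$-steps to exactly the members of that subset. Then $|Y_i|=\tau(i)$, and each $t\in Y_i$ satisfies $f$ and $t\pbis k[y_i]$. Two further facts follow by induction on $i$, the case $i=0$ being immediate.

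First, distinct members of $Y_i$ are incomparable under $\pbis$. In the induction step, the second and third clauses of a $\U$-simulation give the two inclusions between the subsets. Second, every $t\pbis k[y_i]$ that satisfies $f$ is $\pbis$-below a member of $Y_i$. In the induction step, $t$ starts with $u$-steps only, and with at least one. Choose a member above each successor and take the set of these choices.

By the second fact, the system with $c$-steps to all members of $Y_\ell$ is a $\pbis$-greatest solution. Let $s$ be any other. For each $t\in Y_\ell$ it has a $c$-successor $y$ with $t\pbis s[y]\pbis t'$ for some $t'\in Y_\ell$. The first fact gives $t=t'$, and shows that different $t$ need different $y$. \qed
\end{proof}

We solve this variant in two cases. Let $\F_c$ consist of the closed formulas of the grammar
\[
f::=g\mid Z\mid f\wedge f\mid b\vee f\mid[A]f\mid\dia{A'}f\mid\mu Z.f\mid\nu Z.f .
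\]
Here $g$ is any requirement without box modalities, $A\subseteq\E$, $A'\subseteq\mathcal{C}$, and each variable outside the parts $g$ is separated from its binder by a modality. This fragment contains all formulas of $\F$ whose diamonds $\dia{e}$ have $e$ controllable, since $\Diamond b$ and $\mathit{dlf}$ are box-free. It also contains inevitability, $\mu Z.(b\vee(\mathit{dlf}\wedge[\E]Z))$.

Both cases rest on the following notion. A finite set $\mathcal{R}$ of systems is a \emph{tight cover} if
\begin{enumerate}
\item[(C1)] every solution $t$ satisfies $t\pbis r$ for some $r\in\mathcal{R}$;
\item[(C2)] for every $r\in\mathcal{R}$ and every $n$, some solution $t$ satisfies $r\preceq_{\U}^n t$.
\end{enumerate}

\begin{lemma}\label{lem:acyclic}
If the plant has no cycle of uncontrollable steps, a tight cover can be computed for every requirement.
\end{lemma}
\begin{proof}
We define the \emph{profiles} of a live node $v$ by recursion on the length of the longest uncontrollable path from its plant state. A profile is a pair $(v,\Theta)$. The set $\Theta$ consists of pairs $(u,\pi)$, where $u\in\U$ and $\pi$ is a profile of a node $v'$ with $v\step{u}v'$ in $H$; we say that $\Theta$ uses this edge. We demand that every obligation of $v$ in $G$ contains a controllable edge of $H$ or an edge used by $\Theta$. There are finitely many profiles. Every live node has one, obtained by including all available pairs.

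Let $\Pi$ have the profiles as states. The profile $(v,\Theta)$ has the label of $v$ and a $u$-step to $\pi$ for each $(u,\pi)\in\Theta$. For each controllable edge $v\step{c}v'$ of $H$, it has $c$-steps to all profiles of $v'$. Let $\mathcal{R}$ consist of the systems $\Pi[\pi]$ with $\pi$ a profile of a node in $I$.

The first projection is a placement on live nodes in which all obligations are met. So (C2) follows from Lemmas \ref{lem:approx} and \ref{lem:real}. For a realization $(r,h)$, the same recursion defines profiles
\[
\pi(y)=\bigl(h(y),\{(u,\pi(y'))\mid y\step{u}y',\ u\in\U\}\bigr).
\]
The pairs $(y,\pi(y))$ form a $\U$-simulation from $r$ to $\Pi$. With Lemma \ref{lem:real} this gives (C1). \qed
\end{proof}

\begin{lemma}\label{lem:frag}
If $f\in\F_c$, a tight cover can be computed for every plant.
\end{lemma}
\begin{proof}
For a plant state $x$ and a finite $\Phi\subseteq\F_c$, let $\mathcal{S}(x,\Phi)$ be the class of systems $t\pbis k[x]$ that satisfy all of $\Phi$. Its emptiness is decidable by Theorem \ref{thm:val}. We use the standard fact that a box-free formula true in $s$ is true in every system that simulates $s$.

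\emph{Merging.} Any $t_1,t_2\in\mathcal{S}(x,\Phi)$ have a common $\pbis$-upper bound in $\mathcal{S}(x,\Phi)$. To see this, add to their disjoint union the triples $(y_1,y_2,z)$ with $t_i[y_i]\pbis k[z]$ for $i=1,2$, labeled $L(z)$. A triple has all controllable steps of $y_1$ and $y_2$, with their original targets. For $u\in\U$ it has a $u$-step to every triple reached by $u$-steps in all three components. By the definition of $\pbis$, a $u$-step of any one component extends to a step of the triple. So the triple is $\pbis$-above both $t_i[y_i]$ and $\pbis$-below $k[z]$.

Moreover, a formula of $\F_c$ that holds at $y_1$ and $y_2$ holds at the triple. As the merged system is finite, we may replace fixpoints by finite iterations and use structural induction. Box-free formulas are preserved by simulation, and conjunction is immediate. For $b\vee f'$, the three labels agree. For $\dia{A'}f'$, the witnessing step is retained. For $[A]f'$, each successor is an old successor or a triple of successors. The triple formed by the two initial states and $x$ is thus the required bound.

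\emph{The cover.} For a plant state $x$ and an event $e$, define a set $\aft(\varphi)$ for each $\varphi\in\F_c$. It is empty if $\varphi$ is box-free or begins with a diamond. Otherwise:
\begin{align*}
\aft(\varphi\wedge\psi)&=\aft(\varphi)\cup\aft(\psi),\\
\aft(b\vee\varphi)&=\emptyset\text{ if $b$ holds at $x$, and }\aft(\varphi)\text{ if not},\\
\aft([A]\varphi)&=\{\varphi\}\text{ if $e\in A$, and }\emptyset\text{ if not},\\
\aft(\sigma Z.\varphi)&=\aft(\varphi[\sigma Z.\varphi/Z])\quad\text{for }\sigma\in\{\mu,\nu\}.
\end{align*}
The recursion terminates because variables occur under modalities. Let $\Phi_{x,e}$ be the union of these sets over $\varphi\in\Phi$. By the same recursion, every $e$-successor of the initial state of a member of $\mathcal{S}(x,\Phi)$ satisfies $\Phi_{x,e}$.

If there is no solution, the empty set is a tight cover. Otherwise generate a system $r$ from the initial state $(x_0,\{f\})$. A state $(x,\Phi)$ has label $L(x)$. It has an $e$-step to $(x',\Phi_{x,e})$ whenever $x\step{e}x'$ and $\mathcal{S}(x',\Phi_{x,e})\neq\emptyset$. All formulas that arise lie in the Fischer--Ladner closure of $f$, so $r$ is finite and computable. We show that $\{r\}$ is a tight cover. For a solution $t$, relating $y$ to $(x,\Phi)$ whenever $t[y]\in\mathcal{S}(x,\Phi)$ gives a $\U$-simulation. This proves (C1).

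For (C2) we show, by induction on $n$, that each state $\rho$ of $r$ has some $t_\rho\in\mathcal{S}(\rho)$ with $r[\rho]\preceq_{\U}^n t_\rho$. For $n=0$ any member will do. Assume the claim for $n$, let $\rho=(x,\Phi)$, and take $t\in\mathcal{S}(\rho)$ with initial state $y$. Build $t^*$ from a new initial state, labeled $L(x)$, with these steps:
\begin{enumerate}
\item all controllable steps of $y$, into a copy of $t$;
\item a $c$-step to $t_{\rho'}$ for each controllable step $\rho\step{c}\rho'$;
\item for all $u\in\U$, $y\step{u}y'$ and $x\step{u}x'$ with $t[y']\pbis k[x']$, a $u$-step to a common $\pbis$-upper bound of $t[y']$ and $t_{\rho'}$ in $\mathcal{S}(\rho')$, where $\rho'=(x',\Phi_{x,u})$.
\end{enumerate}
Every uncontrollable step of $y$ and of $x$ occurs in the third item. Hence $t\preceq t^*\pbis k[x]$ and $r[\rho]\preceq_{\U}^{n+1}t^*$. Finally, $t^*\vDash\Phi$ follows from $t\vDash\Phi$ along the recursion defining $\aft$. Box-free formulas hold because $t\preceq t^*$, diamonds hold by the first item, and boxes hold because every $e$-successor satisfies $\Phi_{x,e}$. \qed
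\end{proof}

\begin{theorem}\label{thm:pb}
Suppose that the plant has no cycle of uncontrollable steps, or that $f\in\F_c$. Then one can decide whether a $\pbis$-greatest solution exists, and construct one if it does.
\end{theorem}
\begin{proof}
Compute a tight cover $\mathcal{R}$ by Lemma \ref{lem:acyclic} or \ref{lem:frag}. A solution $s$ is $\pbis$-greatest exactly if $r\pbis s$ for all $r\in\mathcal{R}$. Sufficiency follows from (C1), and necessity from (C2) and (\ref{eq:fin}).

For fixed $r$, the property $r\pbis s$ of $s$ has a characteristic formula in the style of \cite{si}. Take one equation for each state $y$ of $r$:
\[
Z_y=\bigwedge_{p\in L(y)}p\ \wedge\bigwedge_{p\notin L(y)}\neg p\ \wedge\bigwedge_{y\step{e}y'}\dia{e}Z_{y'}\ \wedge\ \bigwedge_{u\in\U}[u]\bigvee_{y\step{u}y'}Z_{y'}.
\]
These equations restate the three clauses of a $\U$-simulation, so their greatest fixpoint in $s$ is the largest $\U$-simulation from $r$ to $s$. Eliminating the variables one at a time gives a requirement $\chi_r$ for the initial state. The $\pbis$-greatest solutions for $f$ are thus exactly the solutions for $f\wedge\bigwedge_{r\in\mathcal{R}}\chi_r$. Theorem \ref{thm:val} decides whether one exists and supplies it. \qed
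\end{proof}

\section{Conclusions}
The synthesis problem of van Hulst, Reniers and Fokkink is decidable for the whole modal $\mu$-calculus, and is EXPTIME-complete both for that logic and for theirs. One parity game finds the behavior that solutions can use, and a second decides whether a single solution can offer all of it. For a fixed requirement, the procedure takes polynomial time and its output has linearly many states. When solutions are compared by partial bisimulation, outputs can be non-elementary, and our procedure needs a restriction on either the plant or the requirement. We have not settled whether that variant is decidable for arbitrary requirements on plants with uncontrollable cycles.

\end{document}
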